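# A Short Convergence Proof for Cross-Device Federated Minimax Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

CD-MAGE and CD-MAGE+ (Xie et al. 2021) are federated algorithms for minimax problems that are nonconvex in the primal variable and satisfy the Polyak-Łojasiewicz (PL) condition in the dual variable. With $T$ rounds and $S$ clients per round, they converge at the rates $O(1/T+1/\sqrt{ST})$ and $\tilde O(1/T+1/(S^{1/3}T^{2/3}))$, respectively. We give a short, self-contained proof of both results. In a norm weighted by the step sizes, the descent-ascent field is the gradient of a single function up to relative error $3/5$. An entire round is one step along the server's estimate of this field, up to relative error $1/18$. Both facts are deterministic, so the only error that needs a recursion is that of the server's estimate. The proof keeps the original step sizes and the dependence on the condition number. It also bounds the worst local iterate of each round of CD-MAGE+, where the original proof bounds their average.

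## 1 Introduction

Minimax objectives describe learning tasks such as AUC maximization and adversarial training. In cross-device federated learning, their data are spread over many devices, few of which can be reached in a given round. Xie et al. (2021) introduced CD-MAGE and CD-MAGE+ for this setting. Their main results, Theorems 1 and 2 of that paper, show that the algorithms find stationary points of $\Phi(x)=\max_y f(x,y)$ for any number $K$ of local steps.

A proof has to account for three errors.

(i) **Dual error.** The dual iterate is not a maximizer, so $\nabla_x f$ differs from $\nabla\Phi$.

(ii) **Client drift.** Local iterates move away from the server's iterate during a round.

(iii) **Estimation error.** The server sees gradients from only $S$ clients.

The original analysis follows these errors through coupled recursions. It uses five lemmas for each algorithm, together with two outside results on PL functions. For CD-MAGE+, the recursions are merged into a six-term potential whose weights depend on the round and on the local step, and eight coefficients must then be checked.

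**Contribution.** (i) We replace the recursions for the first two errors by pointwise bounds. The dual error is handled by the identity
$$\nabla(2\Phi-f)-(\nabla_xf,-\nabla_yf)=\big(2(\nabla\Phi-\nabla_xf),\,0\big).$$
Its right side lies in the primal block, which has a small step size, and is bounded by a multiple of the dual gradient. It is therefore a small relative error in the norm weighted by the step sizes. The drift is handled by showing that no client can leave an explicit ball. (ii) We deduce both theorems from these bounds, up to absolute constants, and prove the required facts about PL functions along the way. The proof for CD-MAGE+ does not even use the Lipschitz continuity of $\nabla\Phi$. For that algorithm the condition number is normalized to be at least $1$, since the original bound is false without a lower bound on it (Remark 4).

**Notation.** We write $z=(x,y)$, and $\|\cdot\|$ is the Euclidean norm. For a positive diagonal matrix $P$, let $\langle a,b\rangle_P=a^\top Pb$ and $\|a\|_P^2=\langle a,a\rangle_P$. From Section 4 on, $O(\cdot)$ and $\asymp$ hide only absolute constants.

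## 2 Related Work

**Minimax optimization.** Potentials of the form $\Phi+\lambda(\Phi-f)$ were used for PL problems by Yang, Kiyavash, and He (2020) and Yang et al. (2022). Ours is the case $\lambda=1$. The usual argument bounds the changes of $\Phi$ and of $\Phi-f$ separately and then balances coefficients. This pattern persists even without local steps, for example in Chen, Yao, and Luo (2022) and in the recent recursive momentum analysis of Li and Huang (2026). We instead compare the gradient of the potential with the descent-ascent field before any step is taken. This leads to the classical setting of inexact gradient methods (Polyak and Tsypkin 1973; Ajalloeian and Stich 2020). The comparison needs a step size ratio of the order of the squared condition number, which Ha (2026) shows to be necessary for gradient descent ascent.

The content of our Lemma 1 is known (Karimi, Nutini, and Schmidt 2016; Nouiehed et al. 2019). We prove it with the standard Ekeland-type argument for error bounds; see Drusvyatskiy, Ioffe, and Lewis (2015).

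**Federated learning.** The local correction in the two algorithms goes back to SVRG (Johnson and Zhang 2013) and Mime (Karimireddy et al. 2020). For minimization with exact global gradients, Mitra et al. (2021) bound the drift deterministically by the gradient at the start of the round. Our Lemma 3 applies that idea to an estimated descent-ascent field. The variance recursion, and its weighting by the inverse step size, come from Cutkosky and Orabona (2019). Other federated methods for nonconvex-PL problems are analyzed by Sharma et al. (2022) and Wu et al. (2023).

Xie et al. (2021) also study an uncorrected baseline, CD-MA, and a later version of their paper (Xie et al. 2023) adds a result under Hessian similarity. These results need additional assumptions and are not treated here.

## 3 Problem Setting and Algorithms

The problem is
$$\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^q}\ f(x,y):=\mathbb E_{i\sim\mathcal D}[f_i(x,y)],$$
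where $f_i$ averages the sample losses $F_i(\cdot\,;\zeta)$ over the data of client $i$. Define the descent-ascent field
$$G:=(\nabla_xf,-\nabla_yf).$$
Let $G_i$ and $G_{\mathcal B}$ be the corresponding fields of $f_i$ and of the average loss on a minibatch $\mathcal B$. Starting from a fixed $z_0$, round $t$ has two phases.

(i) **Gradient collection phase.** The server draws a batch $\mathcal S_t'$ of $S$ clients from $\mathcal D$, independently of one another and of the past. It sets $g_0=\frac1S\sum_{i\in\mathcal S_0'}G_i(z_0)$ and, for $t\ge1$,
$$g_t=(1-\alpha_t)g_{t-1}+\frac1S\sum_{i\in\mathcal S'_t}\big(G_i(z_t)-(1-\alpha_t)G_i(z_{t-1})\big).\tag{1}$$
CD-MAGE uses $\alpha_t=1$, and CD-MAGE+ allows $\alpha_t\in(0,1]$. We write $g_t=(u_t,-v_t)$ and $e_t:=g_t-G(z_t)$.

(ii) **Parameter update phase.** Each client $i$ in a second batch $\mathcal S_t$ starts at $z_{t,i}^{(0)}=z_t$. For $k=0,\dots,K-1$, it picks a minibatch $\mathcal B=\mathcal B_{t,i}^{(k)}$ and computes
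$$d_{t,i}^{(k)}=g_t+G_{\mathcal B}(z_{t,i}^{(k)})-G_{\mathcal B}(z_t),\qquad z_{t,i}^{(k+1)}=z_{t,i}^{(k)}-\operatorname{diag}(\eta_tI_p,\gamma_tI_q)\,d_{t,i}^{(k)}.\tag{2}$$
The next server iterate $z_{t+1}$ is the average of the points $z_{t,i}^{(K)}$.

We need no assumption on the distribution of $\mathcal S_t$ or of the minibatches.

## 4 Convergence Analysis

We first state the assumptions and three lemmas shared by the two algorithms. All proofs are in Appendix A. As in Xie et al. (2021), the maximum defining $\Phi$ is attained and $\Phi^*:=\inf\Phi$ is finite.

**Assumption 1 (Bounded gradient dissimilarity).** For all $z$,
$$\mathbb E_i\|\nabla_xf_i(z)-\nabla_xf(z)\|^2\le\sigma_1^2,\qquad \mathbb E_i\|\nabla_yf_i(z)-\nabla_yf(z)\|^2\le\sigma_2^2.$$

**Assumption 2 (Lipschitz gradients).** Every $\nabla F_i(\cdot\,;\zeta)$ is $L$-Lipschitz. We let $L_{12}\le L$ be a Lipschitz constant of $\nabla_xf$ in $y$, and $L_{21}\le L$ one of $\nabla_yf$ in $x$.

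**Assumption 3 (PL condition).** For some $\mu>0$ and all $(x,y)$,
$$\|\nabla_yf(x,y)\|^2\ge2\mu\,(\Phi(x)-f(x,y)).$$

Xie et al. state Assumption 2 with four blockwise constants. Changing one block at a time gives our form with $L^2=2\max\{L_1^2+L_{21}^2,\ L_2^2+L_{12}^2\}$, so $L$ is their $L_f$. By averaging, $G$, $G_i$ and $G_{\mathcal B}$ are $L$-Lipschitz. Put
$$\kappa:=L_{12}/\mu,\qquad L_\Phi:=L+\kappa L_{21}.$$

**Lemma 1.** *The function $\Phi$ is differentiable, $\nabla\Phi$ is $L_\Phi$-Lipschitz, and for all $(x,y)$,*
$$\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le\kappa\|\nabla_yf(x,y)\|.\tag{3}$$

Throughout, the step sizes are deterministic and have the form
$$K\eta_t=\rho_1h_t,\quad K\gamma_t=\rho_2h_t,\qquad\text{where}\quad \rho_1,\rho_2\in(0,1],\quad 12\kappa^2\rho_1\le\rho_2,\quad 0<Lh_t\le\tfrac1{36}.\tag{4}$$
Let $P:=\operatorname{diag}(\rho_1I_p,\rho_2I_q)$, so that $\|Pa\|\le\|a\|_P\le\|a\|$ for every vector $a$. Our potential is
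$$V(z):=2\Phi(x)-f(z)-\Phi^*\ge0,\qquad V_0:=V(z_0).$$
The initial potentials of Xie et al. put weight $1/20$ or $1/10$ on the gap $\Phi-f$, so they lie between $V_0/20$ and $V_0$.

The next lemma accounts for the dual error.

**Lemma 2.** *At every point,*
$$\|\nabla V-G\|_P\le\tfrac35\|G\|_P\qquad\text{and}\qquad\rho_1\|\nabla\Phi\|^2\le\tfrac{13}{12}\|G\|_P^2.$$

To account for the drift, let $U_t$ be the closed Euclidean ball with center $z_t$ and radius $r_t:=2h_t\|Pg_t\|$.

**Lemma 3.** *For every choice of clients and minibatches, $U_t$ contains $z_{t+1}$ and all local iterates of round $t$. Moreover, $z_{t+1}=z_t-h_tPd_t$ for a vector $d_t$ with*
$$\|d_t-g_t\|\le Lr_t\le\tfrac1{18}\|g_t\|_P.$$

### 4.1 Analysis of CD-MAGE

Here $g_t$ is unbiased, and Lemmas 2 and 3 allow the usual analysis of stochastic gradient descent to be applied to $V$.

**Theorem 1.** *Run CD-MAGE with constant step sizes $0<\eta,\gamma\le1/(36LK)$ such that $12\kappa^2\eta\le\gamma$. Then*
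$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(x_t)\|^2\le\frac{11}{K\eta}\left(\frac{V_0}{T}+\frac{5K^2}{S}\big(L_\Phi\eta^2\sigma_1^2+L\gamma^2\sigma_2^2\big)\right).$$

**Remark 1.** The step sizes in Theorem 1 of Xie et al. (2021) obey $\gamma\le\frac1{87LK}$ and $\eta\le\min\{\frac1{36LK},\frac{\gamma}{21\kappa^2}\}$, so they are covered. Their orders are
$$K\gamma\asymp\min\Big\{\frac1L,\sqrt{\frac{V_0S}{LT\sigma_2^2}}\Big\},\qquad K\eta\asymp\min\Big\{\frac1{L_\Phi},\frac{K\gamma}{\kappa^2},\sqrt{\frac{V_0S}{L_\Phi T\sigma_1^2}}\Big\}.$$
Our bound is then $O(V_0/(K\eta T))$, which is
$$O\left(\frac{(L_\Phi+\kappa^2L)V_0}{T}+\sigma_1\sqrt{\frac{L_\Phi V_0}{ST}}+\kappa^2\sigma_2\sqrt{\frac{LV_0}{ST}}\right).$$
This is their bound, term by term, up to absolute constants.

### 4.2 Analysis of CD-MAGE+

The estimate $g_t$ is now conditionally biased. We use a descent inequality that holds for any value of $g_t$.

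**Lemma 4.** *On every sample path,*
$$V(z_{t+1})\le V(z_t)-\tfrac1{10}h_t\|g_t\|_P^2+9h_t\|e_t\|_P^2,\tag{5}$$
$$\rho_1\|\nabla\Phi(x)\|^2\le3\big(\|g_t\|_P^2+\|e_t\|_P^2\big)\quad\text{for all }(x,y)\in U_t.\tag{6}$$

Combining it with the variance recursion for (1) gives the main theorem.

**Theorem 2.** *Let $\tau,b,c>0$ satisfy $\tau\le1/36$, $c\tau^2\le1\le cb^2$ and $cS\ge1440$. Run CD-MAGE+ with step sizes (4), where*
$$Lh_t=\min\{\tau,\ b(t+1)^{-1/3}\},\qquad\alpha_t=cL^2h_t^2.$$
*Put $\sigma^2:=\rho_1\sigma_1^2+\rho_2\sigma_2^2$ and $M_t:=\max_{i\in\mathcal S_t,\,0\le k\le K}\|\nabla\Phi(x_{t,i}^{(k)})\|^2$. Then, for all $K,T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E M_t\le\frac1{\rho_1}\Big(\frac1{\tau T}+\frac1{bT^{2/3}}\Big)\left(61LV_0+\frac{546\,\sigma^2}{S}\Big(\frac2{c\tau}+4cb^3\log T\Big)\right).$$

**Remark 2.** Theorem 2 of Xie et al. (2021) uses
$$\gamma_t=\min\Big\{\frac1{100LK},\frac{S^{1/3}}{LK(t+1)^{1/3}}\Big\},\qquad\eta_t=\frac{2\gamma_t}{33\kappa^2},\qquad\alpha_t=8192L^2K^2\gamma_t^2.$$
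Its two further caps on $\eta_t$ are inactive for $\kappa\ge1$, since both are at least $1/(4\kappa L)$. This is the case $\rho_1=2/(33\kappa^2)$, $\rho_2=1$, $\tau=1/100$, $b=S^{1/3}$, $c=8192$. Since $M_t$ dominates the average over local iterates, we recover their conclusion:
$$\frac1{SKT}\sum_{t=0}^{T-1}\mathbb E\sum_{i\in\mathcal S_t}\sum_{k=0}^{K-1}\|\nabla\Phi(x_{t,i}^{(k)})\|^2=O\left(\kappa^2\Big(\frac1T+\frac1{S^{1/3}T^{2/3}}\Big)\big(LV_0+(\sigma_1^2+\sigma_2^2)\log(T+1)\big)\right).$$
Taking $k=0$ in $M_t$ gives the same rate for the server iterates.

**Remark 3.** With the same $\rho_1,\rho_2$, the choice $\tau=1/40$, $b=S^{2/3}$, $c=1440/S$ improves $S^{1/3}T^{2/3}$ to $(ST)^{2/3}$ in the last display. Wu et al. (2023) scale the momentum weight by the number of clients in the same way under full participation.

**Remark 4.** One can always arrange $\kappa\ge1$ by decreasing $\mu$. Some such normalization is needed in the original Theorem 2, whose bound is proportional to $\frac{L_\Phi}{KT}+\kappa^2\big(\frac1T+\frac1{S^{1/3}T^{2/3}}\big)$ and so vanishes as $K\to\infty$ and $\kappa\to0$. To see this, take $f_i=\frac12(x-\xi_i)^2-\frac12y^2$ with uniform signs $\xi_i$, and let $z_0=(1,0)$ and $T=1$. Every small $L_{12}>0$ is valid here. We have $x_{0,i}^{(k)}=s+(1-s)\bar\xi$, where $s=(1-\eta_0)^k$ and $\bar\xi$ is the mean sign in $\mathcal S_0'$. Hence, for every $k$ and $\eta_0$,
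$$\mathbb E\|\nabla\Phi(x_{0,i}^{(k)})\|^2=s^2+\frac{(1-s)^2}{S}\ge\frac1{S+1}.$$

## 5 Conclusion

CD-MAGE and CD-MAGE+ are inexact gradient methods for $2\Phi-f$. The dual error and the client drift are both bounded relative errors in one weighted norm. The two convergence theorems then follow from the standard calculations for minibatch gradients and recursive momentum.

## Appendix A: Deferred Proofs

### A.1 Proofs of the shared lemmas

**Proof of Lemma 1.** Let $y^*$ be any maximizer of $f(x,\cdot)$. Since $\nabla_yf(x,y^*)=0$, Assumption 3 gives
$$0\le\Phi(x')-f(x',y^*)\le\frac{\|\nabla_yf(x',y^*)\|^2}{2\mu}\le\frac{L^2}{2\mu}\|x'-x\|^2 .$$
Hence $\Phi$ is differentiable at $x$, with $\nabla\Phi(x)=\nabla_xf(x,y^*)$.

Now fix $y$ and $0<\lambda<\sqrt{\mu/2}$, and let $\varphi:=\Phi(x)-f(x,\cdot)\ge0$. The continuous coercive function $\psi:=\sqrt\varphi+\lambda\|\cdot-y\|$ has a minimizer $\bar y$. If $\varphi(\bar y)>0$, then Assumption 3 gives $\|\nabla\sqrt\varphi(\bar y)\|\ge\sqrt{\mu/2}>\lambda$, and a short step against this gradient would decrease $\psi$. So $\bar y$ maximizes $f(x,\cdot)$, and
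$$\lambda\|\bar y-y\|=\psi(\bar y)\le\psi(y)=\sqrt{\varphi(y)}\le\|\nabla_yf(x,y)\|/\sqrt{2\mu}.$$
Since $\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le L_{12}\|\bar y-y\|$, letting $\lambda\uparrow\sqrt{\mu/2}$ proves (3).

Finally, (3) at $(x',y^*)$ gives
$$\|\nabla\Phi(x')-\nabla\Phi(x)\|\le\kappa\|\nabla_yf(x',y^*)\|+\|\nabla_xf(x',y^*)-\nabla_xf(x,y^*)\|\le L_\Phi\|x'-x\|.\qquad\square$$

**Proof of Lemma 2.** We have $\nabla V-G=(2(\nabla\Phi-\nabla_xf),0)$. By (3) and (4),
$$\|\nabla V-G\|_P^2\le4\kappa^2\rho_1\|\nabla_yf\|^2\le\tfrac13\rho_2\|\nabla_yf\|^2\le\big(\tfrac35\big)^2\|G\|_P^2.$$
By (3) and the Cauchy-Schwarz inequality,
$$\rho_1\|\nabla\Phi\|^2\le\rho_1\big(\|\nabla_xf\|+\kappa\|\nabla_yf\|\big)^2\le\Big(1+\frac{\kappa^2\rho_1}{\rho_2}\Big)\|G\|_P^2\le\tfrac{13}{12}\|G\|_P^2.\qquad\square$$

**Proof of Lemma 3.** If $z_{t,i}^{(k)}\in U_t$, then (2) gives $\|d_{t,i}^{(k)}-g_t\|\le Lr_t$. The next local step therefore has length at most
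$$\frac{h_t}K\big(\|Pg_t\|+Lr_t\big)=\frac{r_t}K\Big(\frac12+Lh_t\Big)\le\frac{r_t}K.$$
By induction, $\|z_{t,i}^{(k)}-z_t\|\le kr_t/K$ for all $k\le K$. By convexity, $z_{t+1}\in U_t$. Let $d_t$ be the average of the $d_{t,i}^{(k)}$ over $i$ and $k$. Then $z_{t+1}=z_t-h_tPd_t$ and
$$\|d_t-g_t\|\le Lr_t\le2Lh_t\|g_t\|_P\le\tfrac1{18}\|g_t\|_P.\qquad\square$$

### A.2 Proof of the result in Section 4.1

**Proof of Theorem 1.** Condition (4) holds with $h=K\max\{\eta,\gamma\}$. It implies $\kappa\rho_1\le1$, and hence $\rho_1L_\Phi\le2L$. We drop the index $t$ and evaluate all gradients at $z_t$. Smoothness of $\Phi$ and $f$, together with Lemma 3, gives
$$V(z_{t+1})\le V(z_t)-h\langle\nabla V,d\rangle_P+L_\Phi\|x_{t+1}-x_t\|^2+\tfrac12Lr^2.$$
By Lemmas 2 and 3, Young's inequality and $Lh\le1/36$,
$$h|\langle\nabla V,d-g\rangle_P|\le\tfrac85h\|G\|_P\,Lr\le\tfrac h{10}\|G\|_P^2+\tfrac15Lr^2,$$
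$$L_\Phi\|x_{t+1}-x_t\|^2\le2L_\Phi\rho_1^2h^2\big(\|u\|^2+L^2r^2\big)\le2L_\Phi K^2\eta^2\|u\|^2+\tfrac1{20}Lr^2.$$
Since $r^2=4K^2(\eta^2\|u\|^2+\gamma^2\|v\|^2)$, it follows that
$$V(z_{t+1})\le V(z_t)-h\langle\nabla V,g\rangle_P+\tfrac h{10}\|G\|_P^2+K^2\big[(2L_\Phi+3L)\eta^2\|u\|^2+3L\gamma^2\|v\|^2\big].$$

Condition on the history before round $t$. Then $g$ has mean $G$, and $\langle\nabla V,G\rangle_P\ge\frac25\|G\|_P^2$ by Lemma 2. The variances of $u$ and $v$ are at most $\sigma_1^2/S$ and $\sigma_2^2/S$. So the last term has mean at most $7Lh^2\|G\|_P^2+\nu\le\frac h5\|G\|_P^2+\nu$, where
$$\nu:=\frac{5K^2}{S}\big(L_\Phi\eta^2\sigma_1^2+L\gamma^2\sigma_2^2\big).$$
Using Lemma 2 once more,
$$\mathbb EV(z_{t+1})-\mathbb EV(z_t)\le-\frac h{10}\mathbb E\|G(z_t)\|_P^2+\nu\le-\frac{K\eta}{11}\mathbb E\|\nabla\Phi(x_t)\|^2+\nu.$$
Sum over $t$ and use $V\ge0$. $\square$

### A.3 Proofs of the results in Section 4.2

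**Proof of Lemma 4.** Write $N=\|g_t\|_P$ and $E=\|e_t\|_P$. For any $w\in U_t$,
$$\|G(w)-g_t\|_P\le Lr_t+E\le\tfrac1{18}N+E,\qquad\text{so}\qquad\|G(w)\|_P\le\tfrac{19}{18}N+E.$$
Lemma 2 and the Cauchy-Schwarz inequality give (6), because $\frac{13}{12}\big(1+(\frac{19}{18})^2\big)<3$.

By the mean value theorem, $V(z_{t+1})-V(z_t)=-h_t\langle\nabla V(w),d_t\rangle_P$ for some $w\in U_t$. The triangle inequality through $G(w)$ and $g_t$ gives
$$\|\nabla V(w)-d_t\|_P\le\tfrac35\big(\tfrac{19}{18}N+E\big)+\big(\tfrac1{18}N+E\big)+\tfrac1{18}N=\tfrac{67}{90}N+\tfrac85E.$$
Also, $\frac{17}{18}N\le\|d_t\|_P\le\frac{19}{18}N$ by Lemma 3. Therefore
$$\begin{aligned}\langle\nabla V(w),d_t\rangle_P&\ge\|d_t\|_P\big(\|d_t\|_P-\|\nabla V(w)-d_t\|_P\big)\\&\ge\|d_t\|_P\,\frac{N-8E}5\ \ge\ \frac{17N^2-152NE}{90}.\end{aligned}$$
Since $152NE\le8N^2+722E^2$, this is at least $N^2/10-9E^2$, which proves (5). $\square$

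**Proof of Theorem 2.** Let $n_t:=\mathbb E\|g_t\|_P^2$ and $\varepsilon_t:=\mathbb E\|e_t\|_P^2$. These are finite by induction, using (1), Lemma 3 and Assumptions 1 and 2. Put
$$A:=\sum_{t<T}h_tn_t,\qquad B:=\sum_{t<T}h_t\varepsilon_t.$$
Summing (5) and using $V\ge0$ gives
$$A\le10V_0+90B.\tag{7}$$

We next bound $B$ in terms of $A$. For $t\ge1$, condition on the history before round $t$. By (1), the vector $e_t-(1-\alpha_t)e_{t-1}$ is the average of $S$ independent centered copies of
$$\alpha_tG_i(z_t)+(1-\alpha_t)\big(G_i(z_t)-G_i(z_{t-1})\big).$$
In the $P$-norm, each copy has variance at most $2\alpha_t^2\sigma^2+2(1-\alpha_t)^2L^2r_{t-1}^2$. Hence
$$\varepsilon_t\le(1-\alpha_t)^2\Big(\varepsilon_{t-1}+\frac{8L^2h_{t-1}^2}Sn_{t-1}\Big)+\frac{2\alpha_t^2\sigma^2}S.\tag{8}$$

The schedule satisfies $(1-\alpha_t)h_{t-1}\le h_t$. This is clear if $Lh_t=\tau$. Otherwise, $\alpha_t=cb^2(t+1)^{-2/3}\ge\frac1{t+1}$ and $h_t/h_{t-1}\ge(\frac t{t+1})^{1/3}\ge1-\frac1{t+1}$.

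Multiply (8) by $(1+\alpha_t)/h_t$. Since $\alpha_t\le1$ and $(1+\alpha_t)(1-\alpha_t)^2/h_t\le1/h_{t-1}$, we obtain
$$\frac{\varepsilon_t}{h_t}+cL^2h_t\varepsilon_t\le\frac{\varepsilon_{t-1}}{h_{t-1}}+\frac{8L^2}Sh_{t-1}n_{t-1}+\frac{4c^2L^4h_t^3\sigma^2}S.$$
At $t=0$, the left side is at most $2\sigma^2/(Sh_0)$, and $Lh_0=\tau$ because $\tau\le b$. Sum over $t<T$ and divide by $cL^2$. Using $cS\ge1440$ and $\sum_{t=1}^{T-1}(Lh_t)^3\le b^3\log T$, we get
$$B\le\frac A{180}+R,\qquad R:=\frac{\sigma^2}{LS}\Big(\frac2{c\tau}+4cb^3\log T\Big).\tag{9}$$

Inequalities (7) and (9) give $A\le20V_0+180R$ and $B\le V_0/9+2R$. All local iterates of round $t$ lie in $U_t$, and $h_t$ is nonincreasing, so (6) yields
$$\rho_1h_{T-1}\sum_{t<T}\mathbb EM_t\le3(A+B)\le61V_0+546R.$$
The theorem follows from $\dfrac1{Th_{T-1}}\le L\Big(\dfrac1{\tau T}+\dfrac1{bT^{2/3}}\Big)$. $\square$
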